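# Bounded Spectral Gaps under Small Deformations of Planar Domains and Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consecutive Laplace eigenvalues of a planar domain are a constant distance apart on average. Whether every such domain nevertheless has arbitrarily large gaps is a question from the theory of inertial manifolds. We answer it in the negative. Every smooth convex planar domain has an arbitrarily $C^1$-small smooth deformation whose Dirichlet and Neumann spectra have bounded gaps. The main technical step is the construction of a pair of smooth mirrors between which the billiard map is exactly conjugate to an irrational rotation. We also show that a uniformly small change of metric makes the gaps bounded on any closed surface, and makes them tend to zero on any closed manifold of higher dimension.

## I. Introduction

Several arguments in analysis and signal processing cut the spectrum of a Laplacian at a wide gap. Wang, Ruiz and Ribeiro [1] split the spectrum of a manifold into groups more than $\alpha$ apart in order to study the stability of filters. Inertial manifolds for reaction-diffusion equations are classically built at a gap that is large compared with the Lipschitz constant of the nonlinearity [2]–[4]. In both cases one needs to know whether wide gaps keep occurring at high frequency.

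The main contribution of this paper is a smooth convex planar domain in which they do not. The authors of [1] observe that a deformation with Jacobian $\epsilon$-close to the identity acts as a *relative* perturbation of the Laplacian. It can move an eigenvalue $\lambda$ by about $\epsilon\lambda$, which at high frequency far exceeds the spacing. In [1] this endangers the grouping of the spectrum. We use deformations of this kind to prescribe the grouping.

**Spectral Gaps.** In dimension $d$, Weyl's law gives a mean spacing of order $\lambda^{1-d/2}$. Gaps are therefore unbounded for $d=1$, while the cube has bounded gaps for $d\ge3$. In the plane, Weyl's law does not decide whether

$$\limsup_{j\to\infty}\,(\lambda_{j+1}-\lambda_j)=\infty. \tag{1}$$

Property (1) holds for the square [5], and both Poisson and random matrix statistics predict it. If it held for all planar domains, the classical construction would give an inertial manifold for every planar reaction-diffusion equation with a globally Lipschitz nonlinearity. See [4] for a discussion of this problem.

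**Isochronous Mirrors.** Waves trapped between two facing mirrors have a longitudinal and a transverse mode number. Their frequency is usually a nonlinear function of these numbers, because rays of different amplitudes oscillate at different rates. We construct mirrors for which the rate is the same at all small amplitudes (Theorem 1). The frequency is then linear in the mode numbers up to a small error, and a badly approximable slope spreads its values evenly (Theorem 2).

**Gaps after Deformation.** Only the germs of the mirrors matter, so a small deformation can insert them into a given boundary. The deformed domain satisfies

$$\sup_j\,(\lambda_{j+1}-\lambda_j)<\infty \tag{2}$$

(Theorem 3). On a closed manifold, a thin tube of constant curvature takes the place of the mirrors (Theorem 4).

**Related Work and Significance.** The remainder in Weyl's law bounds the gaps of a smooth planar domain by $O(\lambda^{1/2})$. For rectangles an elementary argument gives $O(\lambda^{1/4})$. We know of no earlier smooth planar domain satisfying (2), although very recent preprints may have escaped us. In higher dimension, gaps tend to zero on irrational flat tori with $d\geq5$ [6].

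The unusual rigidity of linear spectra is well known for harmonic oscillators [7], [8]. Quasimodes attached to stable rays and invariant tori are classical [9]–[11], and Theorems 2 and 4 follow that tradition. Treschev [12] asked whether a billiard can be locally conjugate to a rotation. He found a formal power series solution and numerical evidence for its convergence, and Q. Wang and Zhang [13] proved that the series is Gevrey. A formal solution is not enough for our argument, which needs exact conjugacy on an open set. Theorem 1 provides this in the $C^\infty$ class. Its proof uses Hamilton's form of the Nash–Moser theorem [14] and a counterterm in the manner of Rüssmann [15].

**Organization.** Section II contains definitions. Section III treats planar domains and Section IV treats closed manifolds. Section V discusses consequences and limitations, and Section VI concludes. All proofs of theorems are in the appendices.

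## II. Spectral Gaps and Deformations

Let $\mathcal L=-\Delta$ act on a closed Riemannian manifold, or on a bounded smooth domain with the Dirichlet or Neumann condition. Its eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed with multiplicity. Smooth means $C^\infty$. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_j$ for the $C^j$ norm. The next two notions are adapted from [1].

**Definition 1** ($\alpha$-separated groups). The $\alpha$-separated groups of $\mathcal L$ are obtained by cutting the spectrum wherever $\lambda_{j+1}-\lambda_j>\alpha$.

**Definition 2** ($\epsilon$-deformation). An $\epsilon$-deformation of the plane is a smooth diffeomorphism $\tau$ with $\|\tau-\mathrm{id}\|_1\le\epsilon$. An $\epsilon$-deformation of a metric $g$ is a smooth metric $g'$ with $(1-\epsilon)g\le g'\le(1+\epsilon)g$.

Thus (2) says that, for some $\alpha$, the whole spectrum is a single group. We locate eigenvalues with the inequality

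$$\operatorname{dist}(E,\operatorname{spec}\mathcal L)\le \|(\mathcal L-E)u\|/\|u\|, \tag{3}$$

valid for every nonzero $u$ in the domain of $\mathcal L$. To reach every large $E$ we use a classical fact.

**Lemma 1** ([16, Ch. V]). Let $\omega=(2^{1/(l+1)},2^{2/(l+1)},\dots,2^{l/(l+1)})$. There is a constant $C$ such that:

1. $\operatorname{dist}(m\cdot\omega,\mathbb Z)\ge C^{-1}|m|^{-l}$ for all nonzero $m\in\mathbb Z^l$.
2. For every integer $M\ge1$, the numbers $m\cdot\omega$ with $m\in\{0,\dots,M\}^l$ are $CM^{-l}$-dense modulo 1.

The first statement follows by taking a field norm, and the second follows from it by transference.

## III. Bounded Gaps of Planar Domains

### A. Isochronous Mirrors

Consider two mirrors $x_1=\pm X(x_2)$ with profile

$$X(x_2)=1-\rho^2q(x_2/\rho),$$

where $\rho>0$ and $q$ is smooth and even with $q(0)=0$. Define

$$c(p)=\sqrt{1-\rho^2p^2},\qquad \varphi_\pm(y,p)=yp\mp\Big(\frac{p^2}{1+c(p)}+c(p)q(y)\Big). \tag{4}$$

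These are the phases of plane waves on the right mirror. Indeed, at $x=(X(\rho y),\rho y)$,

$$\pm c(p)x_1+\rho p\,x_2=\pm1+\rho^2\varphi_\pm(y,p). \tag{5}$$

A phase $\varphi(y,p)$ with $\partial_y\partial_p\varphi\neq0$ *generates* the area-preserving map $(p,-\partial_p\varphi)\mapsto(y,\partial_y\varphi)$. Let $\kappa_\pm$ be generated by $\varphi_\pm$ near the origin, and put

$$F=\kappa_-^{-1}\circ\kappa_+ .$$

Geometrically, $(p,\xi)$ labels the ray through $(0,-\rho\xi)$ with direction $(\pm c,\rho p)$. The map $\kappa_\pm$ records its position and tangential momentum at the right mirror, so $F$ is the law of reflection.

Fix $\vartheta=2\pi(\sqrt2-1)\in(0,\pi)$, and write

$$R_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad R=R_\vartheta .$$

**Definition 3** (Isochronous profile). The profile $X$ is isochronous if $F\circ K=K\circ R$ near the origin for some smooth area-preserving map $K$ with $K(0)=0$.

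**Theorem 1** (Existence of isochronous mirrors). There is a smooth isochronous profile $X$ with $X''(0)<0$.

*Proof.* See Appendix B.

Conjugacy to a rotation imposes one condition on each invariant circle. Each circle reaches slightly farther along the mirror than the circles inside it, and the newly reached part can be used to meet that condition. After linearization this becomes an Abel integral equation.

### B. The Spectrum of an Isochronous Cavity

**Theorem 2** (Bounded gaps). Let $X$ be isochronous. Suppose that, for some $\delta_0>0$, a bounded smooth domain contains the channel

$$\{|x_2|<\delta_0,\ |x_1|<X(x_2)\},$$

and that both curved ends of the channel lie on its boundary. Then its Dirichlet and Neumann spectra satisfy (2).

*Proof.* See Appendix C.

The rest of the domain plays no role, since additional eigenvalues can only shorten gaps.

### C. Bounded Gaps after a Deformation

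A *double normal* of a domain is an open segment inside it that meets the boundary perpendicularly at both ends. Every bounded smooth convex domain has one, namely a diameter. Our main result is the following.

**Theorem 3** (Planar domains). Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain with a double normal, and let $\epsilon>0$. There is an $\epsilon$-deformation $\tau$ such that the Dirichlet and Neumann eigenvalues of $\tau(\Omega)$ satisfy

$$\sup_j\,(\lambda_{j+1}-\lambda_j)<\infty .$$

If $\partial\Omega$ has positive curvature, $\tau$ can be chosen so that $\partial\tau(\Omega)$ does too.

*Proof.* See Appendix D.

The order of this bound is optimal, because the mean gap tends to $4\pi/|\tau(\Omega)|$.

## IV. Gaps of Closed Manifolds

When the metric itself may change, an explicit model replaces Theorem 1.

**Theorem 4** (Closed manifolds). Let $(\mathcal M,g)$ be a closed manifold of dimension $d\geq2$, and let $n=\lfloor(d-1)/2\rfloor$. For every $\epsilon>0$ and every nonempty open set, there is an $\epsilon$-deformation $g'$, equal to $g$ outside that set, whose eigenvalues satisfy

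$$\lambda_{j+1}-\lambda_j\le C(1+\lambda_j)^{-n/2}\quad\text{for all } j.$$

*Proof.* See Appendix E.

For $d=2$ and $d=3$, every gap is thus at most a constant times the mean spacing.

## V. Discussions

**Inertial manifolds.** On the domains of Theorem 3, the spectral gap condition fails at every index once the Lipschitz constant is large. More follows from [17]. If a positive self-adjoint operator $\mathcal L$ with compact inverse has bounded gaps, then there is a smooth globally Lipschitz map $G$ of the Hilbert space such that $\partial_tu+\mathcal Lu=G(u)$ has no $C^1$ inertial manifold. Theorem 3 shows that the Dirichlet Laplacian of a smooth convex planar domain can be such an operator. The map $G$ is nonlocal, and we make no claim about pointwise nonlinearities.

**Finite spectrum partitions.** The stability bound in [1, Theorem 2] needs finitely many $\alpha$-separated groups. Proposition 2 of [1] infers this from Weyl's law for $d>2$. Weyl's law alone is not sufficient, since the gaps of a round sphere grow like $\sqrt\lambda$. Theorem 4 shows that, for $d>2$, finiteness does hold for all $\alpha>0$ after one arbitrarily small deformation.

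**Limitations.** The constants depend on the deformation and are not explicit. Theorem 1 does not decide whether Treschev's series converges, so we do not obtain an analytic domain. For $d\geq4$ the rate in Theorem 4 is slower than the mean spacing.

## VI. Conclusions

A smooth planar domain need not have arbitrarily large spectral gaps, and domains with bounded gaps are $C^1$-dense among smooth convex domains. It suffices to reshape two short boundary arcs so that the rays between them rotate rigidly. On closed manifolds the same principle gives bounded gaps in dimension two and vanishing gaps in higher dimensions.

## Appendix

### A. Lemmas

We use the tame calculus of [14, Part II]. The smooth functions on a compact interval or disc form a tame space, and so do the ranges of tame projections on it. Products, derivatives, compositions, inverses of diffeomorphisms and linear extension operators are smooth tame.

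**Lemma 2** (Nash–Moser theorem with quadratic error [14, Theorem III.3.3.1]). Let $A(\rho,u)$ be a smooth tame map between tame spaces, defined near $(0,u_0)$, with $A(0,u_0)=0$. Suppose that

$$D_uA(\rho,u)\,V(\rho,u)g=g+Q(\rho,u)\{A(\rho,u),g\},$$

where $V$ and $Q$ are smooth tame, $V$ is linear in $g$, and $Q$ is bilinear in the arguments in braces. Then for small $\rho$ there is a solution of $A(\rho,u_\rho)=0$, and $u_\rho\to u_0$ as $\rho\to0$.

Let $\mathbb D_r$ be the closed disc of radius $r$ about the origin, and let $\langle\cdot\rangle$ denote the average over rotations.

**Lemma 3** (Abel equation). Let $Y_0\ne0$ be a linear function on $\mathbb R^2$, and let $b>\max_{\mathbb D_4}|Y_0|$. Let $(Y,w)$ lie in a small neighborhood of $(Y_0,2)$ in $C^\infty(\mathbb D_4)^2$, with $Y$ odd. For every radial $G\in C^\infty(\mathbb D_1)$ there is an even $f\in C^\infty([-b,b])$ such that

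$$\langle w\cdot f\circ Y\rangle=G\quad\text{on }\mathbb D_1 .$$

It can be chosen linear in $G$ and smooth tame in $(Y,w,G)$. If $G(0)=0$, then $f(0)=0$.

*Proof.* We first reduce to $Y=z_1$. After a rotation and a rescaling of $Y$, assume $Y_0=z_1$. In the coordinates $(y,v)=(Y(z),z_2)$, the function $|z|^2$ is even, vanishes at the origin, and is close to $y^2+v^2$ on $[-2,2]^2$. Let $v_*(y)$ be its minimizer in $v$. Taylor's formula with integral remainder gives

$$|z|^2=y^2m_1(y)+(v-v_*(y))^2m_2(y,v),$$

with $m_1,m_2$ close to 1 and $m_1$ even.

The coordinates $\zeta=(y\sqrt{m_1},(v-v_*)\sqrt{m_2})$ are smooth tame in $Y$. They satisfy $|\zeta|=|z|$, and $\zeta_1$ is an odd function of $Y$. A circular average is $(2\pi r)^{-1}$ times the derivative of the integral over $\mathbb D_r$. Passing to $\zeta$ therefore only multiplies the weight by a Jacobian close to 1.

It remains to solve on $[-1,1]$ with $Y=z_1$, and then to extend $f$ evenly. We may replace $w$ by its part that is even in each variable. The equation becomes

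$$\frac2\pi\int_0^r\frac{w(y,\sqrt{r^2-y^2})\,f(y)}{\sqrt{r^2-y^2}}\,dy=G(r).$$

Multiply by $r/\sqrt{x^2-r^2}$ and integrate over $0<r<x$. This Abel transform is injective, and it gives

$$\int_0^x\frac2\pi\int_0^{\pi/2}w\big(y,\sqrt{x^2-y^2}\sin\theta\big)\,d\theta\,f(y)\,dy=x\int_0^1\frac{s\,G(xs)}{\sqrt{1-s^2}}\,ds .$$

Both sides vanish at $x=0$. Differentiating and dividing by $w(x,0)$ yields the equivalent equation

$$f(x)+\int_0^1N(x,s)f(xs)\,ds=\tilde G(x). \tag{6}$$

Here $\tilde G$ is even and smooth tame in $(w,G)$. In terms of the smooth function $w_1=z_2^{-1}\partial_2w$,

$$N(x,s)=\frac{2x^2}{\pi w(x,0)}\int_0^{\pi/2}w_1\big(xs,x\sqrt{1-s^2}\sin\theta\big)\sin^2\theta\,d\theta .$$

The kernel is even in $x$. For $w$ near 2 we have $|N|\le\frac12$, and

$$N_j:=\sup_s\|N(\cdot,s)\|_j\le C_j(1+\|w\|_{j+2}).$$

The $j$-th derivative of the integral in (6) is bounded by

$$\tfrac12\|f^{(j)}\|_0+C_j\sum_{i<j}N_{j-i}\|f\|_i .$$

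The integral operator is thus a contraction for an equivalent norm on each $C^j$. Hence (6) has a unique solution, which is smooth and even. Induction and interpolation give

$$\|f\|_j\le C_j\big(\|\tilde G\|_j+N_j\|\tilde G\|_0\big).$$

So the family of inverses is tame, and it is continuous by the resolvent identity. A tame family of inverses of a smooth tame family of linear maps is smooth tame [14, Theorem II.3.1.1]. The last assertion follows by evaluating the original equation at the origin. ∎

For a smooth one-form $\gamma$ on $\mathbb D_1$, write

$$\langle\gamma\rangle=[\gamma]_1\,d|z|^2+[\gamma]_2\,(z_1dz_2-z_2dz_1).$$

The radial functions $[\gamma]_1$ and $[\gamma]_2$ are smooth and depend tamely on $\gamma$. To see this, contract $\langle\gamma\rangle$ with $r\partial_r$ or $\partial_\theta$, and use the identity

$$H(z)=|z|^2\int_0^1(\Delta H)(sz)\,s\log(1/s)\,ds$$

for radial $H$ with $H(0)=0$. Exact forms satisfy $[\gamma]_2=0$.

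**Lemma 4** (Cohomological equation). If $\langle\gamma\rangle=0$, then $\beta-R^*\beta=\gamma$ has a solution that is linear in $\gamma$ and satisfies $\|\beta\|_j\le C_j\|\gamma\|_{j+3}$. If $\gamma$ is invariant under $z\mapsto-z$, so is $\beta$.

*Proof.* Let $\gamma^{(m)}=\frac1{2\pi}\int_0^{2\pi} e^{-im\theta}R_\theta^*\gamma\,d\theta$. Integration by parts gives $\|\gamma^{(m)}\|_j\le C_j|m|^{-3}\|\gamma\|_{j+3}$. Lemma 1 with $l=1$ gives $|1-e^{im\vartheta}|\ge (C|m|)^{-1}$. Take $\beta=\sum_{m\ne0}\gamma^{(m)}/(1-e^{im\vartheta})$. ∎

### B. Proof of Theorem 1

**The limit $\rho=0$.** The phases (4) are smooth in $\rho$ at $\rho=0$. Put $a=\sin^2(\vartheta/2)$ and $q_0=ay^2/2$. At $(\rho,q)=(0,q_0)$,

$$\kappa_\pm=\begin{pmatrix}\pm1&-1\\1-a&\pm a\end{pmatrix},\qquad F=\begin{pmatrix}1-2a&2a\\-2(1-a)&1-2a\end{pmatrix}=K_0RK_0^{-1},$$

where $K_0=\operatorname{diag}(s_0,1/s_0)$ and $s_0^2=\tan(\vartheta/2)$.

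**The equation.** Fix a large $b$. The unknown $u=(q,K,\mu)$ lies near $(q_0,K_0,0)$ and consists of:

- an even $q\in C^\infty([-b,b])$ with $q(0)=0$;
- an odd map $K\in C^\infty(\mathbb D_4;\mathbb R^2)$, not assumed to preserve area;
- a radial function $\mu\in C^\infty(\mathbb D_1)$.

Set $K'=F\circ K$ and $\tilde K=K\circ R$, and define

$$A(\rho,u)=\big(K'-(1+\mu)\tilde K\big)\big|_{\mathbb D_1}.$$

This is a smooth tame map into the odd maps on $\mathbb D_1$, and it vanishes at the base point.

**The counterterm is controlled by $A$.** Let $\sigma$ be the one-form $\det(\tilde K,d\tilde K)$. Then $[\sigma]_2$ is close to 1. Since $F$ and $R$ preserve area, Stokes' theorem gives $[\det(K',dK')]_2=[\sigma]_2$. With $K''=(1+\mu)\tilde K$ we have

$$\det(K',dK')-(1+\mu)^2\sigma=\det\big(A,d(K'+K'')\big)+d\det(K'',A).$$

Applying $[\cdot]_2$ gives

$$\mu=-\frac{\big[\det(A,d(K'+K''))\big]_2}{(2+\mu)[\sigma]_2}. \tag{7}$$

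Thus $\mu$ and $K'-\tilde K=A+\mu\tilde K$ are both obtained by applying smooth tame families of linear maps to $A$.

**Linearization.** Dots denote variations at fixed $\rho$. Let $Z=\kappa_+\circ K=\kappa_-\circ K'$, and let $Y$ be its first component. The generating relation for $\kappa_+$ is

$$Z_2\,dZ_1-K_2\,dK_1=d\big(\varphi_+(Y,K_1)\big).$$

Varying it gives

$$\det(\dot Z,dZ)=\det(\dot K,dK)-d\big(\dot\varphi_+(Y,K_1)\big),$$

where $\dot\varphi_\pm(y,p)=\mp c(p)\dot q(y)$. The same identity holds with $K'$ and $\varphi_-$. Put $\beta=\det(\dot K,dK)$ and $w=c(K_1)+c(K'_1)$. Subtracting the two identities,

$$\det(\dot K',dK')=\beta+d(w\cdot\dot q\circ Y).$$

Since $\dot A=\dot K'-(1+\mu)\dot K\circ R-\dot\mu\tilde K$, it follows that

$$\det(\dot A,d\tilde K)=\beta-R^*\beta+d(w\cdot\dot q\circ Y)-\dot\mu\sigma-\Big\{\det\big(\dot K',d(K'-\tilde K)\big)+\mu R^*\beta\Big\}. \tag{8}$$

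By (7), the expression in braces is bilinear in $A$ and $\dot u$, with smooth tame dependence on $(\rho,u)$.

**An approximate right inverse.** The map $g\mapsto\gamma=\det(g,d\tilde K)$ is a pointwise isomorphism from odd maps to one-forms invariant under $z\mapsto-z$. By (8), the hypothesis of Lemma 2 holds once we solve

$$\beta-R^*\beta+d(w\cdot\dot q\circ Y)-\dot\mu\sigma=\gamma \tag{9}$$

linearly in $\gamma$, with smooth tame dependence. We do so in three steps.

1. Put $\dot\mu=-[\gamma]_2/[\sigma]_2$. Then $\langle\gamma+\dot\mu\sigma\rangle=dG$, where
$$G(z)=|z|^2\int_0^1[\gamma+\dot\mu\sigma]_1(sz)\,2s\,ds .$$
2. Choose $\dot q$ by Lemma 3, so that $\langle w\cdot\dot q\circ Y\rangle=G$ and $\dot q(0)=0$.
3. The form $\gamma+\dot\mu\sigma-d(w\cdot\dot q\circ Y)$ now has average zero, so Lemma 4 gives $\beta$ satisfying (9). This determines an odd $\dot K$ on $\mathbb D_1$, which we extend to an odd map on $\mathbb D_4$.

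**Conclusion.** Lemma 2 gives a zero of $A$ for some small $\rho>0$. By (7), $\mu=0$, so $F\circ K=K\circ R$ on $\mathbb D_1$.

The Jacobian $J=\det DK$ is then invariant under the irrational rotation $R$, and is therefore radial. The map

$$\Lambda(z)=z\Big(\int_0^1J(sz)\,2s\,ds\Big)^{1/2}$$

commutes with rotations and has Jacobian $J$. Hence $K\circ\Lambda^{-1}$ is an area-preserving conjugacy near the origin. Finally, $X''(0)=-q''(0)<0$ because $q$ is close to $q_0$. ∎

### C. Proof of Theorem 2

Let $k$ be any large real number and put $h=1/(\rho^2k)$. We construct $u$ in the domain of $\mathcal L$ with

$$\|u\|\ge C^{-1},\qquad \|(\mathcal L-k^2)u\|\le C .$$

By (3), this proves the theorem. All constants are independent of $k$.

**Oscillatory integrals.** Consider real phases $\varphi(x,t)$ that are the sum of a quadratic form with nonzero mixed derivative and a smooth compactly supported function that is small in $C^2$. Put

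$$U_\varphi f(x)=(2\pi h)^{-1/2}\int e^{i\varphi(x,t)/h}\,|\partial_x\partial_t\varphi|^{1/2}f(t)\,dt .$$

Call a bounded family in $L^2$ *localized* in a compact set of phase space if every pseudodifferential cutoff equal to 1 near that set fixes it up to $O(h^\infty)$ in the Schwartz class. We use the following standard facts [18], [19]. Operator errors are measured on $L^2$.

(a) $U_\varphi$ is unitary up to $O(h)$. An operator with phase $\varphi$ and any amplitude with bounded derivatives is uniformly bounded, and moves localization sets by the map that $\varphi$ generates. Where its amplitude does not vanish, it has a bounded microlocal inverse modulo $O(h^\infty)$.

(b) For $B\in C_c^\infty(\mathbb R^2)$, multiplying the amplitude of $U_\varphi$ by $B(x,\partial_x\varphi)$ gives $\operatorname{Op}_h(B)U_\varphi+O(h)$.

(c) Suppose that the second $v$-derivative of $\varphi_1(x,v)+\varphi_2(v,t)$ is bounded away from zero, and let $\varphi_3(x,t)$ be the critical value. Then $\varphi_3$ generates the composed map, and

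$$U_{\varphi_1}U_{\varphi_2}=e^{\pm i\pi/4}U_{\varphi_3}+O(h).$$

Fact (c) is stationary phase combined with the identity

$$\partial_x\partial_t\varphi_3=-\frac{\partial_x\partial_v\varphi_1\;\partial_v\partial_t\varphi_2}{\partial_v^2(\varphi_1+\varphi_2)} .$$

For quadratic phases, its hypothesis says that the composed matrix has a nonzero upper right entry.

**Transverse modes.** Replace $K$ by $K\circ R_\theta$, with $\theta$ chosen so that the derivatives of $K$, $\kappa_+K$ and $\kappa_-K$ at the origin have nonzero upper right entries. This excludes only finitely many $\theta$.

Take the generating functions of $K$, $\kappa_\pm$ and $R$ that vanish at the origin. Cut off their nonquadratic parts in a small neighborhood of the origin. These parts vanish to third order, so the resulting phases belong to the class above. Denote the corresponding operators by $U_K$, $U_\pm$ and $U_R$.

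Let $\psi_m$ be the normalized eigenfunction of $-h^2\partial_t^2+t^2$ with eigenvalue $(2m+1)h$. Fix a small $\delta>0$ and assume

$$(2m+1)h\le\delta^2. \tag{10}$$

Then $\psi_m$ is localized in $\mathbb D_\delta$, uniformly in $m$. Mehler's formula gives

$$U_R\psi_m=e^{i\pi/4}e^{-i\vartheta(m+1/2)}\psi_m .$$

The maps $\kappa_+K$ and $\kappa_-KR$ agree near the origin. So do their generating functions, since both vanish there. Put $f=U_K\psi_m$. Applying (c) three times, and using localization, we obtain

$$U_+f=e^{i(\theta_0-m\vartheta)}U_-f+O(h),\qquad\|f\|=1+O(h), \tag{11}$$

where the real constant $\theta_0$ is independent of $h$ and $m$.

Condition (10) allows about $\delta^2/(2h)$ values of $m$. By Lemma 1 with $l=1$, one of them satisfies

$$\operatorname{dist}(2k+\theta_0-m\vartheta,\,2\pi\mathbb Z)\le Ch .$$

For this $m$, (11) becomes

$$e^{ik}U_+f-e^{-ik}U_-f=O(h). \tag{12}$$

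**Waves in the channel.** Let $\chi$ be a fixed cutoff with small support that equals 1 near $p=0$. Define

$$v_\pm[f](x)=(2\pi h)^{-1/2}\int e^{ik(\pm c(p)x_1+\rho p x_2)}\,c(p)^{-1/2}\chi(p)f(p)\,dp .$$

These functions solve $(\Delta+k^2)v=0$ exactly. By Plancherel's theorem, $v_\pm[f]$ and $k^{-1}\nabla v_\pm[f]$ have norm at most $C\|f\|$ on every vertical line.

Since $f$ is localized in $\mathbb D_{C\delta}$, they are $O(h^\infty)$ with all derivatives where $|x_1|\le2$ and $|x_2|\ge C'\delta$. The constants $C$ and $C'$ here do not depend on $\delta$. Choose $\delta$ so that $C'\delta<\delta_0/2$ and all localization sets lie where the fixed cutoffs equal 1.

**Boundary values.** On the right mirror, let $\mathcal B$ be the trace in the Dirichlet case, and put $\iota=0$. In the Neumann case let $\mathcal B$ be the trace of $(ik)^{-1}(\partial_1+\rho q'(y)\partial_2)$, a multiple of the normal derivative, and put $\iota=1$. Define

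$$S(y,\eta)=\big(1+\rho^2q'(y)^2-\rho^2\eta^2\big)^{1/2}.$$

From (4), $\partial_y\varphi_\pm=p\mp cq'$, and a direct computation gives

$$c\,\partial_y\partial_p\varphi_\pm=c\pm\rho^2pq'=S(y,\partial_y\varphi_\pm).$$

Hence $c^{-1/2}=S^{-1/2}|\partial_y\partial_p\varphi_\pm|^{1/2}$, and the Neumann operator multiplies the amplitude by $\pm S$. The symbol $S$ is the same for both signs. By (5) and (b), with the symbol cut off near the origin,

$$\mathcal Bv_\pm[f]=(\pm1)^\iota e^{\pm ik}\operatorname{Op}_h(S^{\iota-1/2})U_\pm f+O(h).$$

Set $u_0=v_+[f]-(-1)^\iota v_-[f]$. By (12), $\|\mathcal Bu_0\|=O(h)$.

The function $u_0$ is odd or even in $x_1$. Its integrand contains the factor $\sin(kcx_1)$ or $\cos(kcx_1)$. Plancherel's theorem therefore bounds its norm on $|x_1|\le\frac14$ from below by $C^{-1}$.

**Correction.** The function $\mathcal Bu_0$ is localized in $\mathbb D_{C\delta}$, where $f\mapsto\mathcal Bv_+[f]$ is elliptic. By (a), there is a similarly localized $f_1$ with

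$$\|f_1\|=O(h),\qquad\mathcal Bv_+[f_1]=\mathcal Bu_0+O(h^\infty).$$

Let $\chi_1(x_1)$ be smooth, equal to 0 for $x_1\le\frac14$ and to 1 for $x_1\ge\frac12$. Put $u_1=u_0-\chi_1v_+[f_1]$ for $x_1\geq0$, and extend it with the parity of $u_0$. Then

$$\|(\Delta+k^2)u_1\|\le C\big\|2\chi_1'\,\partial_1v_+[f_1]+\chi_1''\,v_+[f_1]\big\|\le Ck\|f_1\|\le C .$$

The boundary condition holds on both mirrors up to $O(h^\infty)$ in every $C^j$ norm.

Multiply $u_1$ by a cutoff in $x_2$ that equals 1 for $|x_2|\le\delta_0/2$ and is supported in $|x_2|<\delta_0$. Extend it by zero outside the channel, and subtract a smooth lifting of the remaining boundary data. These changes cost $O(h^\infty)$ and produce the required $u$. ∎

### D. Proof of Theorem 3

After a similarity, the double normal is $(-1,1)\times\{0\}$. Near its ends, the boundary is given by $x_1=\pm X_\pm(x_2)$ with $X_\pm(0)=1$ and $X_\pm'(0)=0$. Let $X$ be the profile of Theorem 1. Then $D_\pm=X-X_\pm$ vanishes to second order at 0.

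For small $\delta$, choose a smooth $\chi$ supported in $(-\delta,\delta)$ and equal to 1 near 0, such that

$$0\le\chi\le1,\qquad |x_2\chi'|+|x_2^2\chi''|\le\delta .$$

A slowly varying function of $\log|x_2|$ has these properties. Let $\chi_0$ be a fixed cutoff supported in $(-\frac12,\frac12)$ and equal to 1 near 0. Define

$$\tau(x)=x+\sum_\pm\pm\chi_0(x_1\mp1)\,\chi(x_2)D_\pm(x_2)\,(1,0).$$

Then $\|\tau-\mathrm{id}\|_1=O(\delta)$, so $\tau$ is an $\epsilon$-deformation for small $\delta$.

The new boundary profiles $X_\pm+\chi D_\pm$ equal $X$ near 0, so Theorem 2 applies to $\tau(\Omega)$. Their second derivatives are

$$(1-\chi)X_\pm''+\chi X''+O(\delta).$$

Since $X''(0)<0$, positive curvature is preserved for small $\delta$. ∎

### E. Proof of Theorem 4

**The metric.** Take a small coordinate circle in the given open set, and rescale $g$ so that its length is $2\pi$. An orthonormal normal frame gives tubular coordinates $(t,z)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R^{d-1}$ in which $g=dt^2+|dz|^2+O(|z|)$.

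Let $\omega=(\omega_0,\dots,\omega_n)$ be the vector of Lemma 1 with $l=n+1$. Define $b>0$ and $\theta_1,\dots,\theta_n$ by

$$\omega=(2b,\ b-\theta_1,\ \dots,\ b-\theta_n).$$

Let $O_t$ be the rotation of $\mathbb R^{d-1}$ that multiplies $z_{2s-1}+iz_{2s}$ by $e^{i\theta_st}$ for $1\le s\le n$. Pull back the metric of the sphere of radius $1/b$ in $\mathbb C\times\mathbb R^{d-1}$ by the map

$$(t,z)\mapsto\big(b^{-1}\sqrt{1-b^2|z|^2}\,e^{ibt},\ O_tz\big).$$

Translations in $t$ correspond to isometries of the sphere, so the resulting metric $g_0$ does not depend on $t$. It also equals $dt^2+|dz|^2+O(|z|)$. Gluing $g_0$ to $g$ with a cutoff in a thin tube gives an $\epsilon$-deformation $g'$ that equals $g_0$ for $|z|\le r$, for some $0<r<1/b$.

**Local eigenfunctions.** Let $(\zeta,z)\in\mathbb C\times\mathbb R^{d-1}$ lie on the unit sphere. Let $\mu>0$, let $P$ be a polynomial, and write $\mathcal E=z\cdot\nabla_z$. The formula for the Euclidean Laplacian in polar coordinates gives, for a local branch of $\zeta^\mu$,

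$$-\Delta_{S^d}(\zeta^\mu P)=\zeta^\mu\big[(\mathcal E+\mu)(\mathcal E+\mu+d-1)-\Delta_z\big]P .$$

The operator in brackets commutes with rotations. It is triangular with respect to degree, and its diagonal entries for different degrees are distinct. For nonnegative integers $m=(m_0,\dots,m_n)$, it therefore has a unique polynomial eigenfunction $P$ with leading part

$$|z|^{2m_0}\prod_{s=1}^n(z_{2s-1}+iz_{2s})^{m_s}.$$

Its degree is $N=2m_0+m_1+\dots+m_n$, and it transforms under $O_t$ in the same way as its leading part.

Given $\ell\in\mathbb Z$, put $\nu=(\ell+m\cdot\omega)/b$ and $\mu=\nu-N$. Then $b\mu+\sum_{s\ge1}m_s\theta_s=\ell$. So, when $\mu>0$, the pullback

$$u=e^{i\ell t}(1-b^2|z|^2)^{\mu/2}P(bz)$$

is single valued and satisfies $\mathcal Lu=b^2\nu(\nu+d-1)u$ for $|z|\le r$.

**Choice of mode numbers.** Write a large $E$ as $b^2\nu_*(\nu_*+d-1)$, and fix a small $\delta$. By Lemma 1 we can choose $\ell$ and $m$ with

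$$0\le m_s\le\delta\nu_*,\qquad|\nu-\nu_*|\le C\nu_*^{-n-1}.$$

Then $N\le(n+2)\delta\nu_*$ and $\mu\ge\nu_*/2$. The eigenvalue of $u$ differs from $E$ by at most $CE^{-n/2}$.

**Cutoff.** Expand $P$ in products of Legendre polynomials on a cube inside $|z|\le r/4$. This bounds the $C^1$ norm of $P(bz)$ on $|z|\le r$ by $C_0^{N+1}$ times its $L^2$ norm on $|z|\le r/4$.

The weight $(1-b^2|z|^2)^{\mu/2}$ is smaller on $|z|\ge r/2$ than on $|z|\le r/4$ by a factor of at least $e^{\mu/C_0}$. In both estimates $C_0$ is independent of $\delta$ and $E$. For small $\delta$, cutting off $u$ in $r/2\le|z|\le r$ therefore produces a relative error that is exponentially small in $\nu_*$.

By (3), $\operatorname{dist}(E,\operatorname{spec}\mathcal L)\le CE^{-n/2}$ for all large $E$. Taking $E$ to be the midpoint of a gap completes the proof. ∎
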